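\documentclass[12pt,letterpaper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rate}{\mathscr{R}}
\newcommand{\Info}{\mathscr{I}}
\newcommand{\Uinf}{\mathcal{U}_\infty}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{A Short Proof of the SNR Bounds on the Minimal Average Data Rate for Gaussian LTI Plants with Scalar Control and Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Silva, Derpich, {\O}stergaard and Encina on control over a noiseless digital channel. The theorem locates the least average data rate compatible with a given output variance, to within about $1.254$ bits per sample, by means of a signal-to-noise ratio (SNR) minimization over linear filters. It concerns stabilizable and detectable LTI plants with scalar control and measurement, white Gaussian disturbances and a Gaussian initial state. We give a short, self-contained proof. We take the initial state to be nondegenerate given the disturbance (for instance, nondegenerate and independent of it), and show that this condition, left unstated in the original, cannot be dropped. The proof reads the linear filters off a finite-length periodogram of an arbitrary coding scheme and bounds their SNR by Hadamard's inequality. It needs neither directed information nor an equivalent Gaussian loop, and the lower bound requires only bounded second moments in place of asymptotic stationarity.
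\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with a noisy linear time-invariant (LTI) plant whose scalar measurement is encoded into binary words, from which a decoder forms a scalar control input. Let $\Rate(D)$ be the least average data rate at which the steady-state variance of an error signal can be kept at or below $D$. For Gaussian disturbances and initial states, and for every $D$ above the best variance attainable without a channel, Silva, Derpich, {\O}stergaard and Encina \cite[Corollary 3.1 and Theorem 4.1]{sdoe14} obtained
\begin{equation}\label{eq:main}
\frac12\log\big(1+\gamma'(D)\big)\le \Rate(D)<\frac12\log\big(1+\gamma'(D)\big)+\frac12\log\frac{2\pi\mathrm{e}}{12}+\log 2 .
\end{equation}
Here $\gamma'(D)$ is the least signal-to-noise ratio (SNR) at which LTI filters achieve the same performance over an additive white noise channel with feedback.

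The difficulty lies in the lower bound, which compares nonlinear, time-varying schemes with LTI ones. In \cite{sdoe14}, the rate is first bounded by a directed information rate \cite{sdo11}. The loop is then replaced by a Gaussian one, using a closed-loop information identity \cite{dso13}. An entropy-rate formula turns the result into a spectral integral, the time-varying Gaussian law is replaced by its LTI limit, and the channel output is whitened by a further argument from \cite{sdo11}. The passage to the limit is delicate and does not follow from asymptotic wide-sense stationarity alone (see Appendix~\ref{ap:examples}). The journal version \cite{sdoe16} and the extension to delayed channels \cite{bod17} work with a stronger notion of stationarity.

A second group of works uses state-space methods and covers vector controls. Tanaka, Mohajerin Esfahani and Mitter \cite{tem18} reduce the minimization of directed information to a semidefinite program, through a Gaussian replacement, a separation principle and Riccati equations. Coding schemes built on that program appear in \cite{tjoss16,cth22}. The main stationary theorems of \cite{tem18,tjoss16} assume a fully observed state and positive definite noise covariance and control weight, and they involve a matrix-valued SNR. Kostina and Hassibi \cite{kh19} give explicit bounds that allow non-Gaussian noise. Atay, Chandrasekaran and Kostina \cite{ack26} relate rate to directed information for nonlinear plants over a finite horizon, with a logarithmic gap.

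The proof given here works at one finite horizon $N$ and never takes a limit of filters. At each frequency, we regress the Fourier transform of the control input on that of the disturbance, obtaining a coefficient $\Phi_u$ and a residual variance $W$. Three observations then suffice.
\begin{enumerate}
\item Any stable Youla parameter and any positive rational noise spectrum can be implemented over the additive noise channel, with an explicit bound on the SNR.
\item By Hadamard's inequality, the data rate is asymptotically at least the rate needed for stabilization plus the frequency average of $\frac12\log(1+|\Phi_u|^2/W)$.
\item Up to a vanishing error, $(\Phi_u,W)$ comes from a design of the first kind that performs no worse than the given scheme. Its Youla parameter is a time average of regression filters.
\end{enumerate}
The bounds in the first two observations match, and this gives the lower bound in \eqref{eq:main}. Directed information, Gaussian replacement, entropy-rate formulas and LQG theory play no role. Beyond elementary properties of linear systems and mutual information, we use only the textbook facts listed in Appendix~\ref{ap:facts}. Poles or zeros on the unit circle, singular costs and modes not excited by the disturbance need no separate treatment.

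One hypothesis has to be made precise. In \cite{sdoe14}, the initial state has finite differential entropy and is jointly Gaussian with the disturbance. We require its entropy to be finite \emph{given the disturbance}, which is the same requirement when the two are independent. If arbitrary correlation is allowed, then \eqref{eq:main} is false (Appendix~\ref{ap:examples}).

Several ingredients are borrowed. Splitting the information into a disturbance part and an initial-state part is due to Martins and Dahleh \cite{md08}, and the second part is bounded as in the data-rate theorem \cite{ne04}. Their Bode-like inequalities are the closest precursors of Lemma~\ref{lem:info}. The Youla parametrization \cite{zdg96} was applied to SNR-constrained control in \cite{sdo10,jrb12}. Whitening the channel output goes back to predictive coding \cite{zke08} and is used in \cite{sdo11,sdoe14}. Averaging over time shifts is a familiar way to reach time invariance \cite{sd91,kim10}. What we add is the finite-horizon comparison that joins these ideas (Lemma~\ref{lem:average} and Theorem~\ref{thm:reduction}). The upper bound uses the dithered quantizer of \cite{zf92,sdo11,sdoe14}. We include its short analysis, with an explicit margin that keeps the inequality strict when $\gamma'(D)$ is not attained.

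Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of \eqref{eq:main}, and Section~\ref{sec:conclusions} concludes.

\emph{Notation:} Logarithms are natural and rates are in nats. We write $a^k$ for $(a(0),\dots,a(k))$, $|\cdot|$ for the Euclidean or Frobenius norm, and ${}^*$ for the conjugate transpose. Filters are real rational and proper, and $\Uinf$ is the set of stable filters with a stable, proper inverse. For a possibly random function $f$ of $z=\mathrm{e}^{j\omega}$,
\[
\avg{f}\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega,\qquad \|f\|^2\triangleq\avg{\E|f|^2}.
\]
A \emph{spectrum} is a real rational function that is finite and nonnegative on the unit circle. It is \emph{positive} if it has no zero there. In ratios of nonnegative numbers, $0/0=0$ and $c/0=\infty$ for $c>0$.

\section{Problem Setup}\label{sec:setup}

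The plant has state $x$, disturbance $d$, error signal $e$, scalar control input $u$ and scalar measurement $y$:
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=Ax(k)+B_1d(k)+B_2u(k),\qquad x(0)=x_o,\\
e(k)&=C_1x(k)+D_{11}d(k)+D_{12}u(k),\\
y(k)&=C_2x(k)+D_{21}d(k).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:plant}
There are no unstable hidden modes, that is, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. The pair $(x_o,d)$ is jointly Gaussian, $d$ is zero-mean and white with identity covariance, and $\Sigma_o\triangleq\cov(x_o\mid d)$ is positive definite.
\end{assumption}

A coding scheme consists of measurable maps
\[
y_c(k)=\mathscr{E}_k(y^k,S_{\mathscr E}^k),\qquad u(k)=\mathscr{D}_k(y_c^k,S_{\mathscr D}^k),
\]
where $S_{\mathscr E}$ and $S_{\mathscr D}$ are side information sequences. The binary word $y_c(k)$ belongs to a prefix-free dictionary. As in the entropy-coded scheme of \cite{sdoe14}, the dictionary may depend on $k$ and on side information known at both ends. With $R(k)$ the expected length of $y_c(k)$ in nats, the average data rate is $\Rate\triangleq\lim_{N}\frac1N\sum_{k<N}R(k)$.

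\begin{assumption}\label{as:coder}
The pair $(S_{\mathscr E},S_{\mathscr D})$ is independent of $(x_o,d)$. The decoder is invertible, meaning that $(u^k,S_{\mathscr D}^k)$ determines $y_c^k$.
\end{assumption}

The loop is \emph{asymptotically wide-sense stationary} (AWSS) if $(x,y,u,d)$ has bounded second moments, and its mean and its covariance at each fixed lag converge to limits that do not depend on the statistics of $x_o$. We measure performance by
\[
\sigma_e^2\triangleq\limsup_{N\to\infty}\frac1N\sum_{k<N}\tr\cov(e(k)),
\]
which in an AWSS loop is the steady-state variance of $e$. Let $D_{\inf}$ be the infimum of $\sigma_e^2$ over all laws $u(k)=\mathscr K_k(y^k)$ that make the loop AWSS. For $D\in(D_{\inf},\infty)$, let $\Rate(D)$ be the infimum of $\Rate$ over all coding schemes that satisfy Assumption~\ref{as:coder}, make the loop AWSS and achieve $\sigma_e^2\le D$.

\begin{definition}\label{def:aux}
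An \emph{auxiliary loop} is the plant \eqref{eq:plant} together with
\begin{equation}\label{eq:aux}
u=Fw,\qquad w=v+q,\qquad v=z^{-1}L_ww+L_yy .
\end{equation}
The filters $F$ and $L=[L_w\;L_y]$ and the delay have deterministic initial states. The noise $q$ is zero-mean, white, Gaussian and independent of $(x_o,d)$, with variance $\sigma_q^2>0$. If the loop is internally stable, its SNR is $\gamma'\triangleq\sigma_v^2/\sigma_q^2$, where $\sigma_v^2$ is the steady-state variance of $v$. We denote by $\gamma'(D)$ the infimum of $\gamma'$ over internally stable auxiliary loops with $\sigma_e^2\le D$.
\end{definition}

Every auxiliary loop is well-posed, because $v(k)$ is a function of $(x_o,d^k,w^{k-1})$. Coding schemes and auxiliary loops with bounded second moments are both instances of the following notion.

\begin{definition}\label{def:admissible}
An \emph{admissible controller} is a measurable law $u(k)=\mathscr K_k(y^k,S)$, with $S$ independent of $(x_o,d)$, under which $x$ and $u$ have bounded second moments. For such a controller we set
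\[
I_N\triangleq I(x_o,d^{N-1};u^{N-1}),\qquad \Info\triangleq\liminf_{N\to\infty}I_N/N .
\]
\end{definition}

\section{The Lower Bound on $\Rate(D)$}\label{sec:lower}

This section converts an admissible controller into an auxiliary loop. Assumption~\ref{as:plant} is in force throughout.

We begin with the usual observer-based change of variables. Choose $K$ and $K_o$ so that $A_c=A+B_2K$ and $A_o=A-K_oC_2$ are stable. Whatever generates $u$, define $\xi$, $r$ and $s$ by $\xi(0)=0$ and
\begin{equation}\label{eq:observer}
\xi(k+1)=A_o\xi(k)+B_2u(k)+K_oy(k),\qquad r=y-C_2\xi,\qquad s=u-K\xi .
\end{equation}
With $\tilde x=x-\xi$ and $B_o=B_1-K_oD_{21}$, the plant equations become
\begin{equation}\label{eq:stable}
\begin{aligned}
\tilde x(k+1)&=A_o\tilde x(k)+B_od(k), & r&=C_2\tilde x+D_{21}d,\\
\xi(k+1)&=A_c\xi(k)+B_2s(k)+K_or(k),\quad & u&=K\xi+s .
\end{aligned}
\end{equation}
This is a stable system with inputs $d$ and $s$, in which $r$ does not depend on the controller. Apart from exponentially decaying responses to $x_o$,
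\begin{equation}\label{eq:io}
r=Gd,\qquad u=Ud+Ms,\qquad e=Td+Ys,
\end{equation}
for fixed stable filters $G,U,M,T,Y$. In particular, $M=1+K(zI-A_c)^{-1}B_2=\det(zI-A)/\det(zI-A_c)$, so Fact~3 gives
\begin{equation}\label{eq:jensen}
\avg{\log|M|}=\Rate_0\triangleq\sum_i\log\max\{1,|\lambda_i(A)|\}.
\end{equation}

Suppose that $s$ is $Qr$ plus independent noise with spectrum $V$, where $Q$ is a stable filter. The resulting maps from $d$ to $u$ and to $e$, and the resulting variance of $e$, are
\[
U_Q\triangleq U+MQG,\qquad T_Q\triangleq T+YQG,\qquad J(Q,V)\triangleq\|T_Q\|^2+\avg{|Y|^2V}.
\]
Note that $J$ is convex in $(Q,V)$. The first lemma bounds the SNR needed to implement such a pair.

\begin{lemma}\label{lem:realize}
Let $Q$ be a stable filter, $V$ a positive spectrum and $\epsilon>0$. There is an internally stable auxiliary loop with $F\in\Uinf$, $\sigma_e^2=J(Q,V)$ and
\begin{equation}\label{eq:realize}
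\log(1+\gamma')\le\avg{\log\big(\epsilon+|M|^2+|U_Q|^2/V\big)}.
\end{equation}
\end{lemma}

\begin{proof}
By Fact~3, we can write
\[
V=\sigma_q^2|\Omega|^2,\qquad (\epsilon+|M|^2)V+|U_Q|^2=\beta|F|^2,
\]
with constants $\sigma_q^2,\beta>0$ and filters $\Omega,F\in\Uinf$ equal to $1$ at $z=\infty$. The right-hand side of \eqref{eq:realize} is then $\log(\beta/\sigma_q^2)$. Let the transmitter compute $r$ and $s$ from $y$ and $Fw$ through \eqref{eq:observer}, and send
\[
v=w-\Omega^{-1}(s-Qr).
\]
This is a stable filter acting on $(w,y)$, and its direct feedthrough from $w$ is $1-1=0$. Hence it has the form \eqref{eq:aux} with $L$ stable. The channel equation $w=v+q$ now reads $s=Qr+\Omega q$.

To check internal stability, set $d=q=0$ and take arbitrary initial states. Since $F$ and $L$ are stable, their initial states perturb the equations $u=Fw$ and $s=Qr$ only by decaying terms. By \eqref{eq:stable}, $r$ decays. Hence so do $s$, then $x$, $u$, $y$ and $w$, and finally the filter states.

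In steady state, $e=T_Qd+Y\Omega q$ and $Fw=U_Qd+M\Omega q$. Thus $\sigma_e^2=J(Q,V)$. As $v(k)$ is independent of $q(k)$,
\[
(1+\gamma')\sigma_q^2=\sigma_w^2=\avg{\frac{|U_Q|^2+|M|^2V}{|F|^2}}\le\beta .\qedhere
\]
\end{proof}

We now fix an admissible controller and a horizon $N$. For any signal $a$ in the loop, put
\[
\hat a\triangleq\frac1{\sqrt N}\sum_{k<N}\big(a(k)-\E a(k)\big)z^{-k},\qquad
\Phi_a\triangleq\E\{\hat a\hat d^*\},\qquad \hat a^\perp\triangleq\hat a-\Phi_a\hat d .
\]
Since $\E\{\hat d\hat d^*\}=I$, the term $\Phi_a\hat d$ is, at each frequency, the orthogonal projection of $\hat a$ on the entries of $\hat d$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\|\Phi_a\|^2+\|\hat a^\perp\|^2=\frac1N\sum_{k<N}\tr\cov(a(k)).
\end{equation}
The residual variance $W\triangleq\E|\hat u^\perp|^2$ is a real polynomial in $z$ and $z^{-1}$, and is therefore a spectrum. All these objects depend on $N$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, and in identities between functions they refer to the norm $\|\cdot\|$.

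\begin{lemma}\label{lem:info}
Every admissible controller satisfies
\[
I_N/N\ge\Rate_0+\tfrac12\avg{\log\big(1+|\Phi_u|^2/W\big)}-O(1/N).
\]
\end{lemma}

\begin{proof}
Write $I_N=I(x_o;u^{N-1}\mid d^{N-1})+I(d^{N-1};u^{N-1})$. We apply Fact~1 to each term.

For the first term, take coordinates in which $A$ is block diagonal, with one block $A_+$ carrying the eigenvalues of modulus greater than one. Let $x_+$ be the corresponding part of the state. By \eqref{eq:plant}, $x_+(0)$ differs from a function of $(d^{N-1},u^{N-1})$ by $A_+^{-N}x_+(N)$. The covariance of $x_+(N)$ is bounded, and $\cov(x_o\mid d^{N-1})\ge\Sigma_o>0$. The first term is thus at least $N\log|\det A_+|-O(1)=N\Rate_0-O(1)$.

The second term is at least $-\frac12\log\det\Pi$, where $\Pi$ is the error covariance of the best affine estimate of $d^{N-1}$ from $u^{N-1}$. Fix $\omega$. The values of $\hat d$ at the $N$ frequencies $\omega_l=\omega+2\pi l/N$ form a unitary transform of $d^{N-1}$. At each $\omega_l$ with $\Phi_u\neq0$, apply a further unitary map to $\hat d$ so that its first coordinate becomes $\Phi_u\hat d/|\Phi_u|$. This coordinate has unit variance, and its covariance with $\hat u$ is $|\Phi_u|$. A multiple of $\hat u$ therefore estimates it with error variance
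\[
1-\frac{|\Phi_u|^2}{|\Phi_u|^2+W}=\big(1+|\Phi_u|^2/W\big)^{-1}.
\]
Every other coordinate is estimated by zero with error variance $1$. These numbers bound the diagonal entries of $\Pi$ in the new basis, so Hadamard's inequality (Fact~2) gives
\[
-\log\det\Pi\ge\sum_{l=0}^{N-1}\log\big(1+|\Phi_u|^2/W\big)\Big|_{\omega_l}.
\]
Averaging over $\omega$ completes the proof.
\end{proof}

The bounds in Lemmas~\ref{lem:realize} and~\ref{lem:info} would coincide if we could take $\epsilon=0$, $U_Q=\Phi_u$ and $V=W/|M|^2$. The next lemma shows that causality makes this choice almost possible.

\begin{lemma}\label{lem:average}
For every admissible controller there are finite impulse response filters $Q_N$ such that $U_{Q_N}=\Phi_u+o(1)$ and, for each fixed $\epsilon>0$,
\begin{equation}\label{eq:cost}
\limsup_{N\to\infty}J\Big(Q_N,\frac{W}{\epsilon+|M|^2}\Big)\le\sigma_e^2 .
\end{equation}
\end{lemma}

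\begin{proof}
The signal $s=u-K(x-\tilde x)$ has bounded variance. By induction in \eqref{eq:observer}, the pair $(r^k,S)$ determines $y^k$, $u^k$ and $s(k)$. Let $p(k)=\sum_{i=0}^kc_{k,i}\,r(k-i)$ be, up to a constant, the best affine estimate of $s(k)$ from $r^k$. Define
\[
Q^{(k)}\triangleq\sum_{i=0}^kc_{k,i}z^{-i},\qquad Q_N\triangleq\frac1N\sum_{k<N}Q^{(k)} .
\]
We first show that
\begin{equation}\label{eq:causal}
\Phi_s=Q_NG+o(1).
\end{equation}

The residual $s(k)-p(k)$ is a function of $(r^k,S)$ that is uncorrelated with $r^k$. Since $(r,d)$ is Gaussian and independent of $S$, each $\E\{d(l)\mid r^k,S\}$ is affine in $r^k$. So the residual is uncorrelated with $d$, and $\Phi_s=\Phi_p$.

Let $b_k$ be the impulse response of $Q^{(k)}G$, and let $a_k=\sum_{i=0}^kc_{k,i}C_2A_o^{k-i}$. The first line of \eqref{eq:stable} gives
\[
p(k)=a_kx_o+\sum_{i=0}^kb_k(i)d(k-i),\qquad b_k(i)=a_kA_o^{i-k-1}B_o\quad\text{for } i>k .
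\]
Substituting into $\Phi_p=\frac1N\sum_{k,l<N}\cov(p(k),d(l))z^{l-k}$, we obtain
\[
\Phi_p-Q_NG=\Big(\frac1N\sum_{k<N}a_kz^{-k}\Big)\Big(\sum_{l<N}\cov(x_o,d(l))z^l-(zI-A_o)^{-1}B_o\Big).
\]
The $a_k$ are bounded, because $a_k\Sigma_oa_k^T=\var(p(k)\mid d)\le\var s(k)$. The first factor therefore has norm $O(N^{-1/2})$. The second factor is $o(N^{1/2})$ uniformly in $\omega$, because the sequence $\cov(x_o,d(l))$ is square summable by Bessel's inequality. This proves \eqref{eq:causal}.

Next, drive the stable system \eqref{eq:stable} with $(d,s)$ before time $N$ and with zero afterwards. Its free responses from the states at times $0$ and $N$ have bounded expected energy. Hence \eqref{eq:io} yields
\[
\hat u=U\hat d+M\hat s+o(1),\qquad \hat e=T\hat d+Y\hat s+o(1).
\]
Split each identity into its projection on $\hat d$ and the remainder. With \eqref{eq:causal}, this gives
\[
\Phi_u=U_{Q_N}+o(1),\quad \Phi_e=T_{Q_N}+o(1),\quad \hat u^\perp=M\hat s^\perp+o(1),\quad \hat e^\perp=Y\hat s^\perp+o(1).
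\]
In particular, $Y\hat u^\perp=M\hat e^\perp+o(1)$, and so
\[
J\Big(Q_N,\frac{W}{\epsilon+|M|^2}\Big)=\|T_{Q_N}\|^2+\Big\|\frac{Y\hat u^\perp}{\sqrt{\epsilon+|M|^2}}\Big\|^2\le\|\Phi_e\|^2+\|\hat e^\perp\|^2+o(1).
\]
Now \eqref{eq:cost} follows from \eqref{eq:parseval}.
\end{proof}

To absorb the vanishing errors, we mix in a small amount of a strictly feasible design.

\begin{theorem}\label{thm:reduction}
Let Assumption~\ref{as:plant} hold and let $D\in(D_{\inf},\infty)$. Then $\gamma'(D)<\infty$. Moreover, for every admissible controller with $\sigma_e^2\le D$ and every $\eta>0$, there is an internally stable auxiliary loop with $F\in\Uinf$, error variance below $D$, and
\[
\tfrac12\log(1+\gamma')\le\Info+\eta .
\]
\end{theorem}

\begin{proof}
As $D>D_{\inf}$, some admissible controller has error variance below $D$. Applying Lemma~\ref{lem:average} to it gives a stable $Q_\circ$ with $J(Q_\circ,0)<D$. Then $J(Q_\circ,V_\circ)<D$ for a small constant $V_\circ>0$, and Lemma~\ref{lem:realize} shows that $\gamma'(D)<\infty$.

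Now let $Q_N$, $\Phi_u$ and $W$ belong to the given controller. Fix $\epsilon\in(0,1)$, write $m=\epsilon+|M|^2$, and set
\[
(Q,V)=(1-\epsilon^2)\,(Q_N,W/m)+\epsilon^2\,(Q_\circ,V_\circ).
\]
The spectrum $V$ is positive. By \eqref{eq:cost} and the convexity of $J$, we have $J(Q,V)<D$ for all large $N$. Lemma~\ref{lem:average} also gives $U_Q=(1-\epsilon^2)\Phi_u+Z$, where $Z=\epsilon^2U_{Q_\circ}+o(1)$. The Cauchy--Schwarz inequality, in the form $|a+b|^2/(\alpha+\beta)\le|a|^2/\alpha+|b|^2/\beta$, and the bound $m\ge\epsilon$ yield
\[
m+\frac{|U_Q|^2}{V}\le m+\frac{m|\Phi_u|^2}{W}+\frac{|Z|^2}{\epsilon^2V_\circ}
\le m\Big(1+\frac{|\Phi_u|^2}{W}\Big)\Big(1+\frac{|Z|^2}{\epsilon^3V_\circ}\Big).
\]
Take logarithms and average over frequency. Use Lemma~\ref{lem:info} on the middle factor and $\log(1+t)\le t$ on the last. The loop that Lemma~\ref{lem:realize} builds from $(Q,V)$ then satisfies
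\[
\log(1+\gamma')\le\frac{2I_N}{N}+\Big[\avg{\log(\epsilon+|M|^2)}-2\Rate_0+\frac{\epsilon\|U_{Q_\circ}\|^2}{V_\circ}\Big]+o(1).
\]
By \eqref{eq:jensen} and monotone convergence, the bracket tends to zero with $\epsilon$. Choose $\epsilon$ small, and then $N$ large along a sequence on which $I_N/N\to\Info$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let Assumption~\ref{as:plant} hold and let $D\in(D_{\inf},\infty)$. Then
\[
\Rate(D)\ge\tfrac12\log\big(1+\gamma'(D)\big).
\]
\end{corollary}

\begin{proof}
A coding scheme that is feasible for $\Rate(D)$ is an admissible controller, with $S=(S_{\mathscr E},S_{\mathscr D})$. By Fact~4, the independence of $S$ from $(x_o,d)$, and data processing,
\[
\sum_{k<N}R(k)\ge H(y_c^{N-1}\mid S)\ge I(x_o,d^{N-1};y_c^{N-1}\mid S)=I(x_o,d^{N-1};y_c^{N-1},S)\ge I_N .
\]
Thus $\Rate\ge\Info$, and Theorem~\ref{thm:reduction} gives $\Info\ge\frac12\log(1+\gamma'(D))$.
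\end{proof}

The proof used neither stationarity nor the invertibility of the decoder. The same bound therefore holds for $\liminf_N\frac1N\sum_{k<N}R(k)$ under any scheme with independent side information, bounded second moments and $\sigma_e^2\le D$.

\begin{remark}
The intermediate bound \cite[Theorem 3.2]{sdoe14} follows as well. It states that $\Rate(D)$ is at least the infimum of $\frac12\avg{\log(S_u/\sigma_q^2)}$ over feasible auxiliary loops with $F=1$, where $S_u$ is the spectral density of $u$. Using $F=1$ in the proof of Lemma~\ref{lem:realize} affects neither stability nor $\sigma_e^2$. Since $S_u=|U_Q|^2+|M|^2V$, the quantity $\avg{\log(S_u/\sigma_q^2)}$ is at most the right-hand side of \eqref{eq:realize}, and the rest of the argument is unchanged.
\end{remark}

\section{The Upper Bound on $\Rate(D)$}\label{sec:upper}

This section replaces the noisy channel in \eqref{eq:aux} by an entropy-coded dithered quantizer (ECDQ), as in \cite{sdo11,sdoe14}. Let $\Delta^2=12\sigma_q^2$, and let $\mathcal Q$ round to the nearest multiple of $\Delta$. The side information at both ends is an i.i.d.\ dither $\tau$, uniform on $(-\Delta/2,\Delta/2)$ and independent of $(x_o,d)$. The encoder describes
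\[
\ell(k)=\mathcal Q\big(v(k)+\tau(k)\big)
\]
without loss, using a dictionary that depends on $k$ and $\tau(k)$. Both ends form $w(k)=\ell(k)-\tau(k)$. The filters $F$ and $L$ act as in \eqref{eq:aux}, from zero initial states. We call this an \emph{ECDQ-based linear scheme}. Define
\[
\kappa(\gamma)\triangleq\frac12\log(1+\gamma)+\frac12\log\frac{2\pi\mathrm{e}}{12}+\log2-\frac12\exp\Big(-\frac{\pi^2(1+\gamma)}{3}\Big).
\]

\begin{lemma}\label{lem:ecdq}
In an ECDQ-based linear scheme, $q=w-v$ is i.i.d., uniform on $(-\Delta/2,\Delta/2)$ and independent of $(x_o,d)$. The dictionaries can be chosen so that $R(k)\le\kappa(\gamma_k)$, where $\gamma_k=\var v(k)/\sigma_q^2$.
\end{lemma}

\begin{proof}
Condition on $(x_o,d,\tau^{k-1})$, which determines $v(k)$ and $q^{k-1}$. Then $v(k)+\tau(k)$ is uniform on an interval of length $\Delta$, so its rounding error $q(k)$ is uniform on $(-\Delta/2,\Delta/2)$. This proves the first claim, and shows that $q(k)$ is independent of $v(k)$.

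Consequently, $w(k)$ has variance $(1+\gamma_k)\Delta^2/12$ and density $f(t)=\Pr\{|v(k)-t|<\Delta/2\}/\Delta$. For almost every $t$, we have $\Pr\{\ell(k)=i\Delta\mid\tau(k)=t\}=\Delta f(i\Delta-t)$. Summing over $i$ and averaging over $t$ gives
\[
H(\ell(k)\mid\tau(k))=h(w(k))-\log\Delta .
\]
The characteristic function of $w(k)$ vanishes at $2\pi/\Delta$, because that of $q(k)$ does. If $g$ is the Gaussian density with the same mean and variance, its characteristic function has modulus $\exp(-\pi^2(1+\gamma_k)/6)$ at that point. So $\int|f-g|$ is at least this number. Fact~5 now gives $H(\ell(k)\mid\tau(k))\le\kappa(\gamma_k)-\log2$, and Fact~4 supplies the dictionaries.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:plant} hold and let $D\in(D_{\inf},\infty)$. There is an ECDQ-based linear scheme that satisfies Assumption~\ref{as:coder}, makes the loop AWSS, achieves $\sigma_e^2\le D$, and has
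\begin{equation}\label{eq:upper}
\Rate<\frac12\log\big(1+\gamma'(D)\big)+\frac12\log\frac{2\pi\mathrm{e}}{12}+\log2 .
\end{equation}
\end{theorem}

\begin{proof}
An internally stable auxiliary loop is an admissible controller with $S=q$. It satisfies $I_N\le I(x_o,d^{N-1};w^{N-1})\le\sum_{k<N}[h(w(k))-h(q(k))]$, and hence
\begin{equation}\label{eq:awgn}
\Info\le\tfrac12\log(1+\gamma').
\end{equation}
By Theorem~\ref{thm:reduction}, the infimum $\gamma'(D)$ can therefore be approached by loops with $F\in\Uinf$. The function $\kappa$ is continuous, and $\kappa(\gamma'(D))$ is strictly below the right-hand side of \eqref{eq:upper}. So we can fix such a loop, with $\sigma_e^2\le D$, and a number $\rho>\kappa(\gamma')$ that is also strictly below that right-hand side.

Use the filters of this loop in an ECDQ-based linear scheme. By Lemma~\ref{lem:ecdq}, we obtain the same stable linear system, driven by white noises with the same covariances. It is AWSS, it has the same $\sigma_e^2$, and $\gamma_k\to\gamma'$. The decoder is invertible, since $u^k$ determines $w^k$ through $F^{-1}$, and then $\tau^k$ determines $\ell^k$ and $y_c^k$.

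By Lemma~\ref{lem:ecdq}, $R(k)<\rho$ for all large $k$. To ensure that the limit defining $\Rate$ exists, append to all words at time $k$ the fewest zeros that bring the cumulative expected length to at least $(k+1)\rho$. The excess over $(k+1)\rho$ stays bounded, so $\Rate=\rho$.
\end{proof}

Corollary~\ref{cor:lower} and Theorem~\ref{thm:upper} together establish \eqref{eq:main}.

\section{Conclusions}\label{sec:conclusions}

This paper has proved the bounds \eqref{eq:main} for plants with scalar control and measurement that satisfy Assumption~\ref{as:plant}. The lower bound rests on the fact that the second moments of an admissible controller, over one long but finite horizon, already specify a rational LTI design of comparable performance. Hadamard's inequality bounds the SNR of that design by the information that the controller uses. Since no limit of filters is taken, no stationarity is required of the controller. We have not treated vector-valued controls, nor tried to narrow the gap between the bounds.

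\appendices

\section{Standard Facts}\label{ap:facts}

Facts 1, 2, 4 and 5 can be found in \cite{ct06}. Fact 3 consists of Jensen's formula and scalar rational spectral factorization.

\emph{Fact 1 (Gaussian maximum entropy).} Let $(a,c)$ be jointly Gaussian with $\cov(a\mid c)=\Sigma>0$, where $c$ may be absent. If $a-f(b,c)$ has covariance $\Pi$ for some function $f$, then
\[
I(a;b\mid c)\ge h(a\mid c)-h\big(a-f(b,c)\big)\ge\tfrac12\log(\det\Sigma/\det\Pi).
\]

\emph{Fact 2 (Hadamard).} The determinant of a positive semidefinite Hermitian matrix is at most the product of its diagonal entries.

\emph{Fact 3.} For every complex $\lambda$, $\avg{\log|z-\lambda|}=\log\max\{1,|\lambda|\}$. Every positive spectrum $V$ equals $\sigma^2|\Omega|^2$ on the unit circle, where $\Omega\in\Uinf$, $\Omega(\infty)=1$ and $\log\sigma^2=\avg{\log V}$.

\emph{Fact 4 (Kraft--Shannon).} A random word from a prefix-free dictionary has expected length, in nats, at least its entropy. A distribution $(p_i)$ on a countable set has a prefix-free code whose expected length is at most its entropy plus $\log2$. (Words of $\lfloor\log_2(1/p_i)\rfloor+1$ bits achieve this and leave room for the symbols of probability zero.)

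\emph{Fact 5 (Pinsker).} Let $a$ have density $f$ and variance $\sigma^2$, and let $g$ be the Gaussian density with the same mean and variance. Then $\frac12\log(2\pi\mathrm{e}\sigma^2)-h(a)=\int f\log(f/g)\ge\frac12\big(\int|f-g|\big)^2$.

\section{Two Examples Concerning the Hypotheses}\label{ap:examples}

Neither example is used in the proofs above.

\subsection{The condition $\Sigma_o>0$ cannot be weakened to $\cov(x_o)>0$}

Let $x(k+1)=4x(k)+u(k)+d(k)$ and $y=e=x$, so that $D_{\inf}\le1$. Take $D=17$ and the ECDQ-based linear scheme with $\sigma_q^2=1$ and
\[
v(k)=y(k)+4w(k-1),\qquad u(k)=-4w(k)+16w(k-1).
\]
Its decoder is invertible. For any initial state, $x(k+1)=d(k)-4q(k)$, so the loop is AWSS with $\sigma_e^2=17$. Also, $v(k+1)=4v(k)+d(k)$ and $v(0)=x_o$.

Now let $x_o=-\sum_{i\ge0}4^{-i-1}d(i)$. This is jointly Gaussian with $d$ and has variance $1/15$. Then $v(k)=-\sum_{i\ge0}4^{-i-1}d(k+i)$, and Lemma~\ref{lem:ecdq}, which does not use $\Sigma_o>0$, gives $R(k)\le\kappa(1/15)$. This is less than $1.31$ bits.

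On the other hand, $\gamma'(D)$ does not depend on the law of $x_o$. Evaluating it with $x_o$ independent of $d$, we see from Lemma~\ref{lem:info} and \eqref{eq:awgn} that $\frac12\log(1+\gamma'(D))\ge\log4$, which is $2$ bits. The lower bound in \eqref{eq:main} thus fails.

\subsection{Asymptotic stationarity does not make predictors converge}

Let $y$ and $\nu$ be independent white Gaussian sequences of unit variance. Put $u(k)=\nu(k)$, except that $u(k)=\frac35y(k/2)+\frac45\nu(k)$ for $k=2,4,8,\dots$. The pair $(y,u)$ is jointly Gaussian and AWSS. Yet the variance of $u(k)-\E\{u(k)\mid y^k,u^{k-1}\}$ is $16/25$ at the exceptional times and $1$ at all others. Its convergence, which is used in \cite[Lemma 3.2]{sdoe14}, therefore needs an additional hypothesis.

\begin{thebibliography}{99}

\bibitem{sdoe14} E.~I. Silva, M.~S. Derpich, J.~{\O}stergaard, and M.~A. Encina, ``A characterization of the minimal average data rate that guarantees a given closed-loop performance level,'' arXiv:1407.0118, July 2014.

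\bibitem{sdo11} E.~I. Silva, M.~S. Derpich, and J.~{\O}stergaard, ``A framework for control system design subject to average data-rate constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, pp.~1886--1899, 2011.

\bibitem{dso13} M.~S. Derpich, E.~I. Silva, and J.~{\O}stergaard, ``Fundamental inequalities and identities involving mutual and directed informations in closed-loop systems,'' arXiv:1301.6427, 2013.

\bibitem{sdoe16} E.~I. Silva, M.~S. Derpich, J.~{\O}stergaard, and M.~A. Encina, journal version of \cite{sdoe14}, \emph{IEEE Trans. Autom. Control}, vol.~61, no.~8, 2016.

\bibitem{bod17} M.~Barforooshan, J.~{\O}stergaard, and M.~S. Derpich, ``Interplay between transmission delay, average data rate, and performance in output feedback control over digital communication channels,'' arXiv:1702.06445, 2017.

\bibitem{tem18} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' arXiv:1510.04214, 2015.

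\bibitem{tjoss16} T.~Tanaka, K.~H. Johansson, T.~Oechtering, H.~Sandberg, and M.~Skoglund, ``Rate of prefix-free codes in LQG control systems,'' arXiv:1604.01227, 2016.

\bibitem{cth22} T.~C. Cuvelier, T.~Tanaka, and R.~W. Heath Jr., ``Time-invariant prefix coding for LQG control,'' arXiv:2204.00588, 2022.

\bibitem{kh19} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' arXiv:1612.02126, 2016.

\bibitem{ack26} E.~U. Atay, V.~Chandrasekaran, and V.~Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.

\bibitem{md08} N.~C. Martins and M.~A. Dahleh, ``Feedback control in the presence of noisy channels: `Bode-like' fundamental limitations of performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~7, pp.~1604--1615, 2008.

\bibitem{ne04} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.

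\bibitem{zdg96} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{sdo10} E.~I. Silva, M.~S. Derpich, and J.~{\O}stergaard, ``On the minimal average data-rate that guarantees a given closed loop performance level,'' in \emph{Proc. 2nd IFAC Workshop on Distributed Estimation and Control in Networked Systems}, 2010.

\bibitem{jrb12} E.~Johannesson, A.~Rantzer, and B.~Bernhardsson, ``Optimal linear control over channels with signal-to-noise ratio constraints,'' arXiv:1203.6741, 2012.

\bibitem{zke08} R.~Zamir, Y.~Kochman, and U.~Erez, ``Achieving the Gaussian rate-distortion function by prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.

\bibitem{sd91} J.~S. Shamma and M.~A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~7, 1991.

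\bibitem{kim10} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, 2010.

\bibitem{zf92} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.

\bibitem{ct06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
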